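\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\ID}{\mathrm{ID}}
\newcommand{\NI}{\mathrm{NI}}

\begin{document}

\title{Multidimensional Contests with High Discriminatory Power:\\ Concentrated Equilibrium and Optimal Prize Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Two players with linear costs compete in $n$ simultaneous Tullock battles with discriminatory power $r>1$, and a fixed prize is divided according to the set of battles each wins. For $r\geq r_*\approx1.494$, we solve this contest under every winner-take-all rule whose minimal winning sets form an ideal clutter, such as the paths of any network. Prizes and expenditures are those of a single battle whose cost ratio is an effective resistance. The bound $r_*$ is sharp, and for $2\leq r<\infty$ no other winner-take-all rule has, at all costs, an equilibrium concentrated on minimal winning sets. We then maximize total effort with $n\geq2$ identical battles and cost ratio $t\geq1$. For $r\geq2$, including all-pay battles, maximal rent dissipation is $\min\{1,n/t\}$ up to a relative error $O(1/n)$. The error is zero if $t\geq n$, or if $t$ is rational with denominator $k$ and $n\geq t+C\log_2k$ for a universal constant $C$. For $1<r<2$, full dissipation is attainable at every $t$ and takes a number of battles of order $t$. For every $r>1$, neutrality costs exactly half of total effort once $t/n$ reaches an explicit cutoff.
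\end{abstract}

\newpage

\section{Introduction}

Many competitions are decided on several fronts at once. Firms seeking a development contract are compared on a list of technical attributes, and an attacker and a defender fight over the links of a network. In both cases the reward goes to a combination of victories, so a contestant must decide where to compete as well as how hard.

\citet[henceforth FKL]{FKL} ask how an organizer should turn such victories into prize shares when one contestant has lower costs and the goal is total effort. They answer the question for very noisy comparisons, with discriminatory power $r$ at most of order $1/n$ in $n$ battles, and leave design beyond that range open. Their method rests on the fact that contestants spread effort evenly when $r\leq1$. When $r>1$, a contestant may do better by abandoning some battles, and equilibrium can require randomizing over where to fight. What do contestants then do, and how much effort can the organizer obtain?

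We keep the two players, linear costs, Tullock battles and fixed budget of FKL. We take $r>1$ and include the all-pay auction as $r=\infty$. The prize rule may depend on which battles a player wins, rather than only on how many. For the equilibrium analysis, costs may also differ across battles.

Our equilibrium theorem covers the winner-take-all rules that combinatorial optimization calls \emph{ideal}. The leading example treats battles as the edges of an arbitrary network, in which one player needs a path and the other a cut. For $r\geq r_*\approx1.494$, there is an equilibrium in which each player either stays out or concentrates on one random minimal winning set, and the two sets meet in exactly one battle. Regard each battle as a resistor whose resistance is its cost ratio. In every equilibrium, prizes and expenditures are then those of a single battle whose cost ratio is the effective resistance (Theorem~\ref{thm:existence}). Both hypotheses are sharp. For $1<r<r_*$ the conclusion fails in a network of two battles. For $2\leq r<\infty$, a winner-take-all rule has a concentrated equilibrium at all costs only if it is ideal.

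This lets the organizer offset cost asymmetry without biasing any comparison. Suppose battles are identical and the cost ratio is $t\geq1$. For $r\geq2$, a network of unit resistors with effective resistance $t$ induces the players to spend the entire prize. No feasible rule does so with fewer than $t$ battles, whereas $t+O(\log k)$ battles suffice if $t$ is rational with denominator $k$. For any $t\leq n$, the shortfall is exponentially small in $n-t$. For $1<r<2$, a different construction dissipates the entire prize at every $t$, with a number of battles proportional to $t$ (Theorem~\ref{thm:design}).

When asymmetry is too large to offset, we solve both design problems of FKL exactly. For every $r>1$ and $n\geq2$, once $t/n$ reaches an explicit cutoff (equal to one when $r\geq2$), the largest headstart is optimal among all rules and the widest tie margin is optimal among neutral rules. Neutrality then costs exactly half of total effort (Theorem~\ref{thm:large}), a loss that FKL obtain only as a limit.

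\medskip
\noindent\textbf{Related literature.}
\citet{KP}, FKL and \citet{KL} study simultaneous Tullock battles mainly for $r\leq1$. \citet{KL} characterize mixed equilibria in that range under neutral count-based rules. They also show that expected outcomes are common to all equilibria and that uniformity can fail for $r>1$; our Lemma~\ref{lem:common} follows their argument. The single battle with $r>1$ was solved by \citet{BKV}, \citet{Nti}, \citet{AD}, \citet{Wang} and \citet{E15,E17}. Under full dissipation our rules yield the total effort of an all-pay auction with an optimal multiplicative bias \citep{EMN}, but use only unbiased binary comparisons.

The closest equilibrium analysis is that of \citet{KR15,KR18}. They solve all-pay battles in which a defender must hold a collection of weakest-link and best-shot groups, and find that the attacker targets a single random minimal set. Our strategies extend that pattern to all ideal rules and to noisy battles. \citet{CK} treat the weakest link with $r=1$, \citet{HKMN} its first-price counterpart, and \citet{APM} General Lotto games in which payoffs add up over the edges of a graph. \citet{SR} solve a three-object majority auction. Majority rule is not ideal and lies outside our equilibrium theorem.

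The combinatorial tools are known. The duality between path and cut energies comes from \citet{Duffin}, \citet{Lehman} and \citet{Lovasz}, and \citet{ACFP} develop its probabilistic form. Resistor networks correspond to tilings of rectangles by squares \citep{BSST}, and we use a theorem of \citet{Kenyon} on the number of squares required.

\section{Model}\label{sec:model}

Risk-neutral players $A$ and $B$ simultaneously choose effort vectors $x,y\in\mathbb R_+^n$ over the battles $\N=\{1,\ldots,n\}$. Their costs are $a\cdot x$ and $b\cdot y$, with all $a_j,b_j>0$. Player $A$ wins battle $j$ with probability
\[
p(x_j,y_j)=\frac{x_j^r}{x_j^r+y_j^r},\qquad p(0,0)=\frac12,
\]
and $B$ wins it otherwise. Given efforts, battles are independent. Throughout, $1<r\leq\infty$. When $r=\infty$, the higher effort wins and ties are broken by a fair coin.

\paragraph{Prize allocation rules.} A rule pays $A$ the share $v(S)$ when the set of battles he wins is $S$. It pays $B$ the share $v^B(T)$ when the set of battles he wins is $T$.

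\begin{assumption}\label{ass:feasible}
(i) Monotonicity. $v(S)\leq v(S')$ whenever $S\subseteq S'$.

(ii) Normalization. $v(\emptyset)=0$ and $v(\N)=1$.

(iii) Budget Balance. $v^B(T)=1-v(\N\setminus T)$ for every $T$.
\end{assumption}

We call such rules \textbf{feasible}. Normalization is harmless: as in FKL, stretching a nonconstant rule to the range $[0,1]$ scales equilibrium efforts up. A rule is \textbf{neutral}, or identity-independent, if $v^B=v$. It is \textbf{count-based}, like the rules of FKL, if $v(S)$ depends only on $|S|$.

\paragraph{Payoffs.} Let $F(x,y)$ be $A$'s expected prize. Payoffs are $F(x,y)-a\cdot x$ and $1-F(x,y)-b\cdot y$. A mixed strategy is a distribution on $\mathbb R^n_+$, with arbitrary correlation across battles. Since zero effort guarantees a nonnegative payoff, we consider only strategies with finite expected cost.

\paragraph{Winner-take-all rules.} A rule is \textbf{winner-take-all} if it takes only the values $0$ and $1$. We then write $\mathcal S$ for the family of minimal sets with $v(S)=1$, and $\mathcal T$ for the family of minimal sets with $v^B(T)=1$. By monotonicity and budget balance, every $S\in\mathcal S$ meets every $T\in\mathcal T$. In a \textbf{network rule}, the battles are the edges of an undirected multigraph with two connected terminals, and $A$ takes the prize if he wins a path between them.

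\section{Concentrated equilibrium}\label{sec:equilibrium}

Equilibrium strategies need not be unique, but the outcomes of interest are. Equilibria are the saddle points of
\[
K(x,y)=F(x,y)-a\cdot x+b\cdot y,
\]
which $A$ maximizes and $B$ minimizes. They are therefore interchangeable \citep{KP}.

\begin{lemma}[Common outcomes]\label{lem:common}
Fix a feasible rule. In every equilibrium, $a_j\E x_j=b_j\E y_j$ for each $j$. These expenditures are the same in all equilibria, and $A$'s expected prize is the value of $K$.
\end{lemma}

\begin{proof}
Multiplying $x_j$ by $\lambda>0$ changes $F$ exactly as dividing $y_j$ by $\lambda$ does. Neither deviation is profitable, and adding the two inequalities gives $0\leq(\lambda-1)(a_j\E x_j-b_j\E y_j/\lambda)$. Letting $\lambda\to1$ from both sides yields the equality. Applying it to $A$'s strategy from one equilibrium and $B$'s from another shows that expenditures agree across equilibria. Finally, the two cost terms cancel in $\E K$.
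\end{proof}

We write $\chi=\E[a\cdot x]=\E[b\cdot y]$ for each player's equilibrium expenditure. Rent dissipation is $2\chi$.

\subsection{Minimal winning sets and effective resistance}

Fix a winner-take-all rule for the rest of this section.

\begin{definition}
A strategy is \textbf{concentrated} if, almost surely, the set of battles receiving positive effort is empty or is one of the player's minimal winning sets. An equilibrium is concentrated if both strategies are.
\end{definition}

Let $\rho_j=a_j/b_j$. For independent random sets $S\in\mathcal S$ and $T\in\mathcal T$, put $\eta_j=\Pr(j\in S)$ and $\xi_j=\Pr(j\in T)$. Minimizing over their distributions, define
\[
R_A=\min\sum_j\rho_j\eta_j^2,\qquad R_B=\min\sum_j\xi_j^2/\rho_j .
\]
Each quantity is small when the player can win through few battles, is relatively efficient in them, and is hard to predict. At the minimizers, the Cauchy--Schwarz inequality gives
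\[
\sqrt{R_AR_B}\geq\eta\cdot\xi=\E|S\cap T|\geq1 .
\]
If $R_AR_B=1$, both inequalities bind. With $\tau=R_B=1/R_A$, the minimizers then satisfy
\begin{equation}\label{eq:ohm}
|S\cap T|=1\ \text{ almost surely},\qquad \xi_j=\tau\rho_j\eta_j\ \text{ for every }j.
\end{equation}
We call $\tau$ the \emph{effective cost ratio}. With one battle, it is $b_1/a_1$.

For a vector $u$, write $u(S)=\sum_{j\in S}u_j$.

\begin{definition}
The rule is \textbf{ideal} if every $u\in\mathbb R^n_+$ with $u(S)\geq1$ for all $S\in\mathcal S$ satisfies $u\geq\xi$ for the marginals $\xi$ of some distribution on $\mathcal T$.
\end{definition}

This is the usual notion of an ideal clutter. Examples include directed paths, rooted spanning arborescences, and the edges of a bipartite graph \citep{Cornuejols}. Every network rule is ideal. Indeed, treat $u$ as edge lengths, draw a radius uniformly from $(0,1)$, and cut the edges leaving the ball of that radius around one terminal. This separates the terminals and cuts edge $j$ with probability at most $u_j$.

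For a network rule, $R_A$ is the effective resistance between the terminals when edge $j$ has resistance $\rho_j$ \citep[Theorems 2.5 and 2.8]{ACFP}. The vector $\eta$ gives the currents in a unit electrical flow, $\xi$ gives the drops in a unit voltage, and the second part of \eqref{eq:ohm} is Ohm's law.

\begin{lemma}\label{lem:ideal}
A rule is ideal if and only if $R_AR_B=1$ for all positive cost vectors.
\end{lemma}

This is a form of the duality of \citet{Lehman} and \citet{Lovasz}. Appendix~\ref{app:ideal} gives a short proof.

\subsection{Single-battle benchmark and existence}

Let $\bar r=\min\{r,2\}$, and define
\[
\ell(u)=\frac1{1+u^{\bar r}},\qquad d(u)=-u\ell'(u),\qquad
z_*=(\bar r-1)^{-1/\bar r},\qquad \kappa=\Big(1-\frac1{\bar r}\Big)z_* .
\]
Then $z_*\geq1$, $\ell(1/u)=1-\ell(u)$, $d(1/u)=d(u)$, and $\ell(z_*)=d(z_*)=1-1/\bar r$. In a single battle with cost ratio $\tau\geq1$, the weaker player's expected prize and each player's expenditure are \citep{Nti,AD,Wang}
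\begin{equation}\label{eq:benchmark}
L(\tau)=\frac z\tau\,\ell(z),\qquad \chi(\tau)=\frac z\tau\,d(z),\qquad\text{where } z=\min\{\tau,z_*\}.
\end{equation}
For $r\geq2$, we have $z_*=1$, $\kappa=1/2$, and $L(\tau)=\chi(\tau)=1/(2\tau)$.

We also need a random effort scale $Z$. For $r\leq2$, set $Z\equiv1$. For $r=\infty$, let $Z$ be uniform on $(0,2)$. For $2<r<\infty$, the symmetric Tullock contest with prize $2$ and unit costs has a symmetric equilibrium with zero payoffs \citep{BKV,AD,E15}; let $Z$ be its effort. In every case $\E Z=1$, and
\begin{equation}\label{eq:Z}
\E\,p(u,Z)\leq u/2\quad\text{for all }u\geq0\qquad(r\geq2).
\end{equation}
Taking $u=0$ shows that $Z>0$ almost surely. We write $Z'$ for an independent copy of $Z$.

Finally, for $1<r\leq2$, define
\begin{equation}\label{eq:H}
H(r)=\max_{1/2\leq\theta\leq1}\frac{2(1-\theta)(r-1+\theta^r)^2}{r(r-1)} .
\end{equation}

\begin{lemma}[No gain from splitting]\label{lem:split}
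(i) $H$ is strictly decreasing, and the equation $H(r)=1$ has a unique solution $r_*$, which lies in $(1.49,1.5)$.

(ii) Let $\zeta\in[1/z_*,z_*]$ and $u_1,\ldots,u_m\geq0$. If $m=1$ or $r\geq r_*$, then
\begin{equation}\label{eq:split}
\E\prod_{j=1}^mp(Z,u_j)\ \geq\ \ell(\zeta)+d(\zeta)\Big(1-\frac1\zeta\sum_{j=1}^mu_j\Big).
\end{equation}
\end{lemma}

Numerically, $r_*\approx1.494$. The left side of \eqref{eq:split} is the probability of losing all $m$ battles to an opponent who plays $Z$ in each. The right side is the tangent to the single-battle loss probability at $\zeta$. Appendix~\ref{app:split} proves the lemma.

\begin{theorem}[Existence and equivalence]\label{thm:existence}
Let $r_*\leq r\leq\infty$, and let the rule be winner-take-all with $R_AR_B=1$, as holds at all costs if it is ideal. Label the players so that $\tau\geq1$. Take $S$ and $T$ from the minimizing distributions, and put $z=\min\{\tau,z_*\}$ and $w_j=\chi(\tau)\xi_j/a_j$.

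(i) The following strategies, with all draws independent, form a concentrated equilibrium. Player $A$ exerts $w_jZ$ in each battle $j\in S$. Player $B$ enters with probability $z/\tau$ and then exerts $w_jZ'/z$ in each battle $j\in T$. All other efforts are zero.

(ii) In every equilibrium, $B$'s expected prize is $L(\tau)$, and each player's expected expenditure is $\chi(\tau)$ in total and $\chi(\tau)\eta_j\xi_j$ in battle $j$.
\end{theorem}

\begin{proof}
Write $L=L(\tau)$, $\chi=\chi(\tau)$ and $d=d(z)$, so that $\tau\chi=zd$. By \eqref{eq:ohm}, $\eta$, $\xi$ and $w$ have the same support $J$, which contains $S$ and $T$ almost surely, and
\begin{equation}\label{eq:w}
\frac{\xi_j}{w_j}=\frac{a_j}{\chi},\qquad\frac{\eta_j}{w_j}=\frac{b_j}{zd}\qquad(j\in J).
\end{equation}
Under the proposed strategies, each player therefore spends $\chi\eta_j\xi_j$ in battle $j$, and $\chi$ in total. If $B$ stays out, $A$ wins all of $S$. If $B$ enters, the winner of the single common battle completes his set and takes the prize. Player $B$ wins that battle with probability $\E\,p(Z'/z,Z)=\ell(z)$. His expected prize is thus $L$, and the payoffs are $1-L-\chi$ and $L-\chi$.

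Suppose $A$ deviates to any $x$. Player $B$ takes the prize whenever he enters and wins all of $T$. Apply \eqref{eq:split} with $\zeta=z$ and $u_j=zx_j/w_j$ for $j\in T$, and average over $T$. By \eqref{eq:w}, $B$'s expected prize is at least
\[
\frac z\tau\Big(\ell(z)+d-d\sum_{j\in J}\frac{\xi_jx_j}{w_j}\Big)\geq L+\chi-a\cdot x .
\]
Hence $A$ earns at most $1-L-\chi$.

Suppose $B$ deviates to any $y$. Player $A$ takes the prize whenever he wins all of $S$. Applying \eqref{eq:split} with $\zeta=1/z$ and $u_j=y_j/w_j$ shows that $A$'s expected prize is at least
\[
1-\ell(z)+d-zd\sum_{j\in J}\frac{\eta_jy_j}{w_j}\geq1-\ell(z)+d-b\cdot y .
\]
Hence $B$ earns at most $\ell(z)-d$. This equals $L-\chi$, because either $z=\tau$, or $z=z_*$ and $\ell(z)=d$. Part (i) follows, and Lemma~\ref{lem:common} gives part (ii).
\end{proof}

In a network, cost ratios thus add for battles in series, and their reciprocals add for battles in parallel. The share of spending in battle $j$, namely $\eta_j\xi_j=\rho_j\eta_j^2/R_A$, is the share of electrical power dissipated by that resistor.

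\subsection{Sharpness}

The bound on discriminatory power cannot be lowered.

\begin{proposition}[Sharpness of $r_*$]\label{prop:sharp}
If $1<r<r_*$, there are a two-battle network rule and costs under which no equilibrium is concentrated and no equilibrium gives $B$ the expected prize $L(\tau)$.
\end{proposition}

In the example, the stronger player needs either of two battles. Below $r_*$, he prefers two moderate attempts to one large attempt. Nor can the class of rules be enlarged.

\begin{proposition}[Necessity of idealness]\label{prop:necessary}
Let $2\leq r<\infty$. A winner-take-all rule has a concentrated equilibrium if and only if $R_AR_B=1$. It therefore has one at all costs if and only if it is ideal.
\end{proposition}

If two minimal winning sets shared several battles, the players could split them. The prize would then turn on battles that neither attends, and these can be won at negligible cost. For instance, majority rule with $n=2h-1\geq3$ identical battles has $R_AR_B=(h^2/n)^2>1$, so it has no concentrated equilibrium in this range of $r$. Appendices~\ref{app:sharp} and~\ref{app:necessary} prove the two propositions.

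\section{Optimal prize design}\label{sec:design}

We now take $n\geq2$ identical battles, with $a_j=c_A$, $b_j=c_B$ and $t=c_B/c_A\geq1$. By Lemma~\ref{lem:common}, expected total effort is
\[
\mathbf{TE}=\chi\,(c_A^{-1}+c_B^{-1})
\]
in every equilibrium, so the organizer maximizes $\chi$. Let $\chi^*_{\ID}$ be the supremum of $\chi$ over all feasible rules that admit an equilibrium, and $\chi^*_{\NI}$ the supremum over those that are neutral. These classes include rules whose equilibria we cannot describe, so we begin with bounds that do not require solving the game.

\subsection{Upper bounds}

\begin{proposition}\label{prop:upper}
For $1<r\leq\infty$, we have $\chi^*_{\ID}\leq\min\{1/2,\ \kappa n/t\}$ and $\chi^*_{\NI}\leq\kappa n/(2t)$.
\end{proposition}

\begin{proof}
Equilibrium payoffs are nonnegative, so $\chi$ is at most either player's expected prize. In particular, $\chi\leq1/2$. Lemma~\ref{lem:split}(ii), with $m=1$ and $\zeta=1/z_*$, gives
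\begin{equation}\label{eq:kappa}
\E\,p(u,Z)\leq\kappa u\qquad(u\geq0).
\end{equation}
Suppose weights $\omega_j\geq0$ satisfy $v^B(T)\leq\omega(T)$ for all $T$, and let $A$ play $x_j=\kappa\omega_jZ/c_B$. By \eqref{eq:kappa}, $B$'s expected prize from any $y$ is at most $\sum_j\omega_j\E\,p(y_j,x_j)\leq c_B\sum_jy_j$. Thus $A$ guarantees $\E K\geq1-\kappa\omega(\N)/t$. By Lemma~\ref{lem:common}, $B$'s equilibrium prize, and hence $\chi$, is at most $\kappa\omega(\N)/t$.

The weights $\omega_j=1$ work for every rule. For a neutral rule, number the battles so that $\alpha=v(\{1\})$ is the largest prize for a single victory. If $\alpha\leq1/2$, take $\omega_j=1/2$. Otherwise take $\omega_1=\alpha$ and $\omega_j=1-\alpha$ for $j>1$. These weights work because a set that omits battle $1$ earns at most $v(\N\setminus\{1\})=1-\alpha$, and a set that strictly contains $\{1\}$ has weight at least one. In both cases $\omega(\N)\leq n/2$.
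\end{proof}

Full dissipation, $\chi=1/2$, therefore requires at least $t/(2\kappa)$ battles. For $r\geq2$, it requires at least $t$.

\subsection{Identity-dependent prize design}

\begin{theorem}[Full dissipation]\label{thm:design}
There is a universal constant $C>0$ such that the following hold.

(i) Let $2\leq r\leq\infty$. If $t$ is rational with denominator $k$ and $n\geq t+C\log_2k$, then $\chi^*_{\ID}=1/2$, and a network rule is optimal.

(ii) Let $2\leq r\leq\infty$. For every real $t\in[1,n]$, some network rule achieves
\[
\chi\geq\frac12-\frac{2^{-(n-t)/C}}t .
\]

(iii) Let $1<r<2$. There is a constant $C_r$ such that, for every real $t\geq1$ and every $n\geq C_rt$, some feasible rule attains $\chi^*_{\ID}=1/2$.
\end{theorem}

We first prove parts (i) and (ii). \citet[Theorem 3]{Kenyon} shows that, for a universal constant $C$, every rational $R>1$ with denominator $k$ in lowest terms is the effective resistance of a network of at most $R+C\log_2k$ unit resistors. A single edge handles $R=1$. Use such a network as the rule and ignore any remaining battles. Since $\rho_j=1/t$, the effective cost ratio is $\tau=t/R$. When $R\leq t$, Theorem~\ref{thm:existence} gives
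\[
\chi=\frac R{2t}.
\]
Taking $R=t$ proves (i), by Proposition~\ref{prop:upper}. For (ii), take $k=\lfloor2^{(n-t)/C}\rfloor$ and $R=\lfloor tk\rfloor/k\in[1,t]$. The network has at most $t+C\log_2k\leq n$ edges, and $\chi\geq1/2-1/(2tk)$. Since $2k\geq2^{(n-t)/C}$, part (ii) follows.

These rules have a geometric description. Tile a rectangle of width $1$ and height $t$ by squares, one for each battle. Player $A$ competes in the squares crossed by a random vertical line, and $B$ in those crossed by a random horizontal line. Effort in a square is proportional to its side, and the square where the lines meet decides the prize.

\begin{example}[Seven battles]
Let $r=2$, $c_A=7$ and $c_B=12$. Award $A$ the prize if he wins all of battles $1$--$3$ or all of battles $4$--$7$, and award it to $B$ otherwise. The effective resistance is $(1/3+1/4)^{-1}=12/7=t$. Player $A$ exerts $1/42$ in every battle of the first group with probability $4/7$, and otherwise exerts $1/56$ in every battle of the second. Player $B$ picks one battle uniformly from each group and exerts $1/42$ and $1/56$ in them, respectively. Each spends $1/2$, so the rule is optimal. Under proportional prizes, each spends only $7/24$.
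\end{example}

When $r<2$, even an evenly matched battle leaves rents to both players. For part (iii), we therefore replace each battle by a block of battles that leaves none. Write $\bar u$ for the mean of the coordinates of $u$, and $\mathbf 1$ for the vector of ones.

\begin{lemma}[Rent-free blocks]\label{lem:block}
Let $1<r<2$. There is $\varepsilon>0$ such that, for every $\tau\in[1,1+\varepsilon]$, some feasible rule on $18$ battles has an expected prize function $F_\tau$ satisfying
\[
F_\tau(\tau u,\mathbf 1)\leq\bar u/2,\qquad1-F_\tau(\tau\mathbf 1,u)\leq\bar u/2\qquad\text{for all }u\in\mathbb R^{18}_+ .
\]
\end{lemma}

Appendix~\ref{app:block} constructs the blocks. To prove part (iii), fix an integer $k\geq1/\varepsilon$. Put $q=\lfloor tk\rfloor$ and $\tau=tk/q\in[1,1+\varepsilon]$, and arrange $qk$ blocks in $q$ rows and $k$ columns. This uses at most $C_rt$ battles, where $C_r=18k^2$. Draw a winner of each block independently, using the block's prize shares as probabilities. Pay $B$ the probability that he wins every block in some row, and pay $A$ the rest. This rule is feasible.

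Let $w=1/(36kc_B)$. Player $A$ picks a column uniformly and exerts $\tau w$ in each of its battles. Player $B$ picks a row uniformly and exerts $w$ in each of its battles. Each spends $1/2$, so their payoffs sum to zero. To obtain the prize, $A$ must win a block in $B$'s row, and $B$ must win a block in $A$'s column. By Lemma~\ref{lem:block} and the union bound, the expected prizes from arbitrary deviations $x$ and $y$ are at most
\[
\frac1q\cdot\frac{\sum_jx_j}{36\tau w}=c_A\sum_jx_j
\qquad\text{and}\qquad
\frac1k\cdot\frac{\sum_jy_j}{36w}=c_B\sum_jy_j .
\]
Neither player can earn more than zero, so the strategies form an equilibrium with $\chi=1/2$. This completes the proof of Theorem~\ref{thm:design}.

\paragraph{Count-based rules.} If $r\geq2$ and $t=n/m$ for an integer $m$, the optimum can be reached within the class of FKL. Set $v^B(T)=\min\{|T|,m\}/m$ and $w=1/(2nc_A)$. Let $A$ exert $wZ$ everywhere, and let $B$ exert $wZ'$ on a uniformly drawn set of $m$ battles. Each spends $1/2$. Player $B$'s prize is at most $1/m$ per victory, and $A$'s is at most $1/m$ per victory inside $B$'s set. By \eqref{eq:Z}, no deviation earns more than it costs, so this is an equilibrium.

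\paragraph{The role of rationality.} For $2\leq r<\infty$, a concentrated equilibrium of a winner-take-all rule dissipates the entire prize only if $t$ is rational. By Proposition~\ref{prop:necessary} and Theorem~\ref{thm:existence}, full dissipation requires $t=\min\sum_j\eta_j^2$. The minimizer is the projection of the origin onto the affine hull of a face of a rational polytope, so it is rational. This parallels the theorem of \citet{Dehn} that only rectangles with commensurable sides can be tiled by finitely many squares.

\subsection{Large asymmetry and the cost of neutrality}

Two rules of FKL attain the remaining bounds in Proposition~\ref{prop:upper}. Under the \emph{largest headstart}, $B$ takes the prize unless $A$ wins every battle. Under the \emph{widest tie margin}, a player who wins every battle takes the prize, which is otherwise split equally.

\begin{theorem}\label{thm:large}
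Let $1<r\leq\infty$, $n\geq2$ and $t\geq nz_*$. The largest headstart is optimal among all feasible rules, the widest tie margin is optimal among neutral rules, and
\[
\chi^*_{\ID}=\frac{\kappa n}t,\qquad\chi^*_{\NI}=\frac{\kappa n}{2t}.
\]
\end{theorem}

\begin{proof}
Set $\omega=1$ for the first rule and $\omega=1/2$ for the second. In both cases, $\omega\leq v^B(T)\leq\omega|T|$ for nonempty $T$. Put $w=\kappa\omega/c_B$. Let $A$ exert $wZ$ in every battle. Let $B$ enter with probability $nz_*/t$ and then exert $wZ'/z_*$ in one uniformly drawn battle.

By \eqref{eq:kappa}, no effort vector gives $B$ a positive payoff. Upon entry, his expected prize $\omega\ell(z_*)$ equals his expected cost $\omega\kappa/z_*$, so his strategy is a best response. His overall expected prize and $A$'s expenditure both equal $\omega\kappa n/t$, so $A$ earns $1-2\omega\kappa n/t$. If $A$ deviates to $x$, then \eqref{eq:split} with $m=1$ and $\zeta=z_*$ shows that $B$'s expected prize is at least
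\[
\frac{\omega z_*}t\sum_j\E\,p\Big(Z',\frac{z_*x_j}w\Big)\geq\frac{\omega\kappa}t\sum_j\Big(2-\frac{x_j}w\Big)=\frac{2\omega\kappa n}t-c_A\sum_jx_j .
\]
The deviation is therefore unprofitable. We have an equilibrium with $\chi=\omega\kappa n/t$, and Proposition~\ref{prop:upper} gives optimality.
\end{proof}

The weaker player contests at most one battle. An unrestricted rule can stake the whole prize on any single victory, whereas a neutral rule can stake at most half of it on average. For $r\geq2$, Theorems~\ref{thm:design}(ii) and~\ref{thm:large} together cover every cost ratio. Maximal total effort is
\[
\big(1-O(1/n)\big)\cdot\frac12\min\Big\{1,\frac nt\Big\}\big(c_A^{-1}+c_B^{-1}\big),
\]
uniformly in $t\geq1$ and $r\geq2$, since $2^{-(n-t)/C}/t\leq\max\{2/n,\,2^{-n/(2C)}\}$ for $1\leq t\leq n$.

\section{Concluding remarks}

For $r\geq r_*$, a multidimensional contest under an ideal rule reduces to a single battle through its effective resistance. For every $r>1$, the number of unbiased battles needed to offset a cost ratio $t$ grows linearly in $t$. When $r\geq2$, this takes logarithmically many additional battles to match a rational ratio exactly, or to approximate an irrational one.

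Several questions remain open. For $r\geq2$, we do not know whether some other rule dissipates the entire prize at an irrational cost ratio. For $1<r<2$, we have not determined the optimum when $t/z_*<n<C_rt$. Our neutral optimum requires $t\geq nz_*$. Finally, we do not solve for equilibrium under majority rule, where Proposition~\ref{prop:necessary} shows that a different kind of strategy is needed.

\appendix

\section{Proofs for Section~\ref{sec:equilibrium}}

\subsection{Proof of Lemma~\ref{lem:ideal}}\label{app:ideal}

Suppose the rule is ideal, and let $\eta$ attain $R_A$. The first-order condition gives $\sum_{j\in S}\rho_j\eta_j\geq R_A$ for all $S\in\mathcal S$. The vector $u_j=\rho_j\eta_j/R_A$ therefore dominates some marginals $\xi$, and $R_B\leq\sum_ju_j^2/\rho_j=1/R_A$. The reverse inequality always holds.

Suppose the rule is not ideal. Then some $u\geq0$ with $u(S)\geq1$ on $\mathcal S$ lies outside the polyhedron of vectors that dominate some $\xi$. Separation gives $w\geq0$ with $w(T)\geq1$ on $\mathcal T$ and $u\cdot w<1$. Increasing both vectors slightly, we may take them strictly positive. Choose costs with $\rho_j=u_j/w_j$. For all marginals $\eta$ and $\xi$, Cauchy--Schwarz gives
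\[
1\leq(u\cdot\eta)^2\leq(u\cdot w)\sum_j\rho_j\eta_j^2,\qquad
1\leq(w\cdot\xi)^2\leq(u\cdot w)\sum_j\xi_j^2/\rho_j .
\]
Hence $R_A>1$ and $R_B>1$.\qed

\subsection{Proof of Lemma~\ref{lem:split}}\label{app:split}

\noindent\textit{Part (i).} Let $h(\theta,r)$ be the maximand in \eqref{eq:H}. For $\theta\in[1/2,1)$, put $y=\theta^r\in[1/4,1)$. Then
\[
\frac{\partial\ln h}{\partial r}=\frac{2(r+y\ln y)}{r(r-1+y)}-\frac{2r-1}{r(r-1)},
\]
which is negative exactly when $1+2y\ln y<[2+1/(r-1)]\,y$. Since $r\leq2$, it suffices that $y(3-2\ln y)>1$. This expression increases on $(0,1]$ and exceeds one at $y=1/4$. Hence the continuous function $H$ is strictly decreasing.

Because $0.58^{1.49}>0.444$, we have $H(1.49)\geq h(0.58,1.49)>0.84\cdot0.934^2/0.7301>1$. At $r=3/2$, writing $s=\sqrt\theta$ gives $h=\frac23(1-s^2)(1+2s^3)^2$. Its derivative has the sign of $6s-8s^3-1$, which on $[1/\sqrt2,1]$ changes from positive to negative at $s=\cos(2\pi/9)\in(0.766,0.7661)$. There, $h<\frac23\cdot0.4133\cdot1.9^2<1$. Thus $H(3/2)<1$, proving part (i).

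\medskip
\noindent\textit{Part (ii).} Put $s=\sum_ju_j$. If $r\geq2$, then $\zeta=1$ and the right side of \eqref{eq:split} is $1-s/2$. The claim follows from $\prod_jp(Z,u_j)\geq1-\sum_jp(u_j,Z)$ and \eqref{eq:Z}.

Now let $1<r<2$, and let $\Lambda_\zeta$ be the tangent to $\ell$ at $\zeta$. We must show that $\prod_j\ell(u_j)\geq\Lambda_\zeta(s)$.

\textbf{Step 1: one battle.} The function $\ell$ is concave for $u^r\leq(r-1)/(r+1)$ and convex thereafter. Since $\zeta^r\geq r-1$, the point $\zeta$ lies in the convex part, where $\ell\geq\Lambda_\zeta$. The same condition gives
\[
\Lambda_\zeta(0)=\frac{1+(1+r)\zeta^r}{(1+\zeta^r)^2}\leq1=\ell(0).
\]
So $\ell\geq\Lambda_\zeta$ at both ends of the concave part, and hence throughout it. This proves the case $m=1$.

\textbf{Step 2: the best split is an equal split.} Let $r\geq r_*$, and minimize $\prod_j\ell(u_j)$ for fixed $s>0$. For two coordinates with sum $\sigma>0$, consider $\phi(u)=\ln(1+u^r)+\ln(1+(\sigma-u)^r)$ on $[0,\sigma/2]$. The derivative of $\ln(1+u^r)$ is $r/(u+u^{1-r})$. In the interior, $\phi'(u)$ therefore has the sign of
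\[
1-\frac{r-1}{\sigma-2u}\int_u^{\sigma-u}y^{-r}\,dy .
\]
The average of a strictly convex function over an interval with a fixed center falls strictly as the interval shrinks. The displayed expression is thus strictly increasing in $u$, and $\phi$ has no interior maximum. Consequently, the positive coordinates of any minimizer are equal.

Choose a minimizer with the fewest positive coordinates, say $k$ of them, each equal to $u=\theta z_*$. If $k=1$, Step 1 applies. Otherwise, merging two coordinates is strictly worse. This means $(1+u^r)^2>1+(2u)^r$, or $u^r>2^r-2$. Since $r>1.49$,
\[
\theta^r=(r-1)u^r>(r-1)(2^r-2)>0.39>2^{-r},
\]
so $\theta>1/2$.

\textbf{Step 3: two or more battles.} Now $s=k\theta z_*>z_*$. By convexity, $\Lambda_\zeta(z_*)\leq\ell(z_*)$ and $\ell'(\zeta)\leq\ell'(z_*)$. With $c=1-1/r$, it follows that
\[
\Lambda_\zeta(s)\leq\Lambda_{z_*}(s)=c\,(2-k\theta).
\]
There is nothing to prove if $k\theta\geq2$, which leaves $k\in\{2,3\}$. Since $\ell(u)=(r-1)/(r-1+\theta^r)$,
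\begin{equation}\label{eq:two}
\ell(\theta z_*)^2\geq c\,(2-2\theta)\quad\Longleftrightarrow\quad h(\theta,r)\leq1 .
\end{equation}
As $H(r)\leq1$, this settles $k=2$. For $k=3$, we have $1/2<\theta<2/3$, so $\theta^{r-1}(2-3\theta)<(2/3)^{0.49}/2<0.42<r-1$. Rearranging gives $\ell(u)\geq(2-3\theta)/(2-2\theta)$. Multiplying by the left inequality in \eqref{eq:two} yields $\ell(u)^3\geq c\,(2-3\theta)$.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let $A$ take the prize if he wins either of two battles. Set $a_j=1$ and $b_j=z_*/2$. Then $\tau=z_*$ and $L(\tau)=c$, where $c=1-1/r$. Let $\mu^*$ be the strategy of exerting $c$ in one uniformly drawn battle, and let $y^*=(c/z_*,c/z_*)$.

Against $\mu^*$, player $B$ must win the battle that $A$ attends. His payoff is therefore at most $\frac12\sum_j[p(y_j,c)-z_*y_j]$. Each term is nonpositive and vanishes only at $y_j\in\{0,c/z_*\}$, because $u^{r-1}/(1+u^r)$ has the unique maximizer $1/z_*$ and the maximum $cz_*$. If exactly one coordinate of $y$ is positive, the bound on his payoff is strict, since he must also win a coin toss in the other battle. His best responses are thus $0$ and $y^*$, and $\mu^*$ guarantees $\E K\geq1-c$.

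Suppose an equilibrium gives $B$ the prize $c$. The value of $K$ is then $1-c$, so $\mu^*$ and $B$'s equilibrium strategy form a saddle point. That strategy is supported on $\{0,y^*\}$, and equality of expenditures forces it to be $y^*$. Against $y^*$, the strategy $\mu^*$ earns $1-2c$, whereas $(\theta c,\theta c)$ earns $1-\ell(\theta z_*)^2-2\theta c$. Since $H(r)>1$, the equivalence \eqref{eq:two} makes the latter larger for some $\theta$. This is a contradiction. In any equilibrium, the value therefore exceeds $1-c$.

Finally, if $x$ has at most one positive coordinate, the case $m=1$ of \eqref{eq:split} gives $1-F(x,y^*)\geq2c-x_1-x_2$. Hence $K(x,y^*)\leq1-c$. No concentrated strategy of $A$ can guarantee more than $1-c$, so no equilibrium is concentrated.\qed

\subsection{Proof of Proposition~\ref{prop:necessary}}\label{app:necessary}

In view of Theorem~\ref{thm:existence} and Lemma~\ref{lem:ideal}, it remains to show that a concentrated equilibrium implies $R_AR_B=1$. Let $S$ and $T$ be the sets of battles in which the players exert positive effort. Let $\pi_A$ and $\pi_B$ be the probabilities that these sets are nonempty. Both are positive, because against an opponent who never enters, a payoff of one can be approached but not attained. In this proof, $\eta_j=\Pr(j\in S)$ and $\xi_j=\Pr(j\in T)$ are unconditional probabilities.

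\textbf{Step 1: nonempty sets meet exactly once.} Suppose $|S\cap T|\geq2$ with positive probability. Since $r<\infty$, there is then a positive probability that each player wins at least one common battle and $A$ loses every coin toss outside $S\cup T$. On this event, $A$ wins only a proper subset of $S$ and receives nothing.

Let $A$ replace each zero effort by $\epsilon$. As $\epsilon\downarrow0$, the extra cost vanishes, and the only limiting change is that $A$ wins all battles outside $S\cup T$. This never lowers his prize. On the event above, $B$ now wins only a proper subset of $T$, so $A$ takes the prize. The deviation is profitable for small $\epsilon$, a contradiction. Hence $|S\cap T|=1$ almost surely when both enter, and $\eta\cdot\xi=\pi_A\pi_B$.

\textbf{Step 2: each battle is a contest of its own.} By Lemma~\ref{lem:common}, $\eta_j>0$ if and only if $\xi_j>0$. Fix such a $j$. The size of a positive effort in battle $j$ matters only when the opponent also attends, and the battle then decides the prize. Conditional on being positive, the two efforts are therefore mutual best responses in a single battle with costs $a_j/\xi_j$ and $b_j/\eta_j$. Deviations to zero are covered by continuity, since the opponent's conditional effort is positive.

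\textbf{Step 3: these two costs are equal.} Suppose not, and let $Y>0$ be the conditional effort of the player with the higher cost. By Theorem~\ref{thm:existence} with one battle, the other player has an equilibrium strategy $wZ$ and a positive equilibrium payoff. By interchangeability, $(wZ,Y)$ is an equilibrium.

If $r=2$, the higher-cost player's payoff is $p(y,w)-y/(2w)$, which is maximized only at $0$ and $w$. So $Y=w$, and equal efforts at unequal costs contradict Lemma~\ref{lem:common}.

If $r>2$, the support of $Z$ contains zero. To see this, note that $G(u)=\E\,p(u,Z)-u/2$ is continuous and nonpositive with $\E\,G(Z')=0$, so it vanishes on the support. If the support had a least point $u_0>0$, then $p(u_0,Z)\leq1/2$, and
\[
u_0G'(u_0)=r\,\E\big[p(u_0,Z)(1-p(u_0,Z))\big]-\frac{u_0}2\geq\Big(\frac r2-1\Big)\frac{u_0}2>0,
\]
contradicting $G\leq0$. Now the lower-cost player's payoff against $Y$ is continuous on $[0,\infty)$ and vanishes at zero. His equilibrium payoff is thus zero, again a contradiction.

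\textbf{Step 4.} We have shown that $\xi_j=\rho_j\eta_j$ for all $j$. The distributions of $S$ and $T$ conditional on entry give
\[
R_A\leq\frac{\eta\cdot\xi}{\pi_A^2}=\frac{\pi_B}{\pi_A},\qquad
R_B\leq\frac{\eta\cdot\xi}{\pi_B^2}=\frac{\pi_A}{\pi_B}.
\]
Hence $R_AR_B\leq1$, and so $R_AR_B=1$.\qed

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

We group the battles into nine pairs. A slightly biased lottery selects a winner of each pair, offsetting $\tau$. A neutral rule then aggregates the nine results. It is convenient to describe a winning probability or expected prize $P$ by its \emph{advantage} $2P-1\in[-1,1]$. Put $\psi_\lambda(s)=(1+s)(1+\lambda s)$.

\textbf{Step 1: aggregation.} We show that, for each $\lambda\in[0,1]$, some feasible neutral rule turns nine independent results with advantages $s_1,\ldots,s_9$ into an advantage $f_\lambda(s)$ satisfying
\begin{equation}\label{eq:agg}
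1+f_\lambda(s)\leq\frac19\sum_{j=1}^9\psi_\lambda(s_j).
\end{equation}
Proportional prizes work for $\lambda=0$. Since $\psi_\lambda$ is affine in $\lambda$, it suffices to treat $\lambda=1$ and take convex combinations.

Majority among three results has advantage $M(s)=(s_1+s_2+s_3-s_1s_2s_3)/2$. We claim that, on $[-1,1]^3$,
\begin{equation}\label{eq:maj}
M^2\leq\sum_js_j^2+2s_1s_2s_3,\qquad\text{or equivalently}\qquad4M+M^2\leq\sum_j(2s_j+s_j^2).
\end{equation}
If all $s_j\geq0$, then $0\leq M\leq\frac12\sum_js_j$, so $M^2\leq\frac34\sum_js_j^2$. If the signs are mixed, monotonicity and $M(s,s,0)=s$ give $|M|\leq\max_j|s_j|$. The first right side in \eqref{eq:maj} equals $(s_1+s_2s_3)^2+s_2^2(1-s_3^2)+s_3^2$, so by symmetry it is at least $\max_js_j^2$. If all $s_j\leq0$, replacing them by their mean $-u$ weakly raises $M$, by the arithmetic--geometric mean inequality, and weakly lowers $\sum_js_j^2$. Since $4M+M^2$ increases in $M$ on $[-1,1]$, it is enough to check equal coordinates. There the slack is $u^2(1-u)^3(3+u)/4\geq0$. This proves \eqref{eq:maj}.

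Now divide the nine results into three triples and decide each by majority, with resulting advantages $\sigma_1,\sigma_2,\sigma_3$. Allocate one third of the prize in proportion to the triples won, and two thirds by majority of the triples. Then
\[
f_1=\tfrac13\bar\sigma+\tfrac23M(\sigma)=\tfrac43\bar\sigma-\tfrac13\sigma_1\sigma_2\sigma_3
\leq\frac19\sum_{i=1}^3(4\sigma_i+\sigma_i^2)\leq\frac19\sum_{j=1}^9(2s_j+s_j^2).
\]
The first inequality uses $|\sigma_1\sigma_2\sigma_3|\leq|\sigma_1\sigma_2\sigma_3|^{2/3}\leq\frac13\sum_i\sigma_i^2$, and the second uses \eqref{eq:maj}. This is \eqref{eq:agg} for $\lambda=1$.

\textbf{Step 2: pairs.} Let $P=p(\tau,1)$ and $\gamma=(P-\frac12)/[P(1-P)]$. For $\tau\geq1$ close to one, $\gamma\in[0,1]$. A player who wins both battles wins the pair, and a split goes to $A$ with probability $(1-\gamma)/2$. If $A$ wins the two battles with probabilities $p_1$ and $p_2$, he wins the pair with probability
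\[
g(p_1,p_2)=(1-\gamma)\frac{p_1+p_2}2+\gamma p_1p_2,
\]
and $g(P,P)=1/2$. For $u\in\mathbb R^2_+$, the advantages of a deviating player are
\[
\sigma_A(u)=2g\big(p(\tau u_1,1),p(\tau u_2,1)\big)-1,\qquad
\sigma_B(u)=1-2g\big(p(\tau,u_1),p(\tau,u_2)\big).
\]
Both vanish at $(1,1)$. Since $\sigma_B(u)=-\sigma_A(1/u_1,1/u_2)$ for positive $u$, their four partial derivatives at $(1,1)$ have a common value $\beta$. Define $\lambda$ by $(1+\lambda)\beta=1/2$. At $\tau=1$, we have $\beta=r/4$ and $\lambda=2/r-1\in(0,1)$, so $\lambda\in(0,1)$ for $\tau$ close to one. The functions
\[
D_i(u)=\bar u-\psi_\lambda(\sigma_i(u)),\qquad i=A,B,
\]
vanish at $(1,1)$ together with their gradients. We claim that they are nonnegative for $\tau$ close to one.

First let $\tau=1$, and put $s_j=2p(u_j,1)-1$, so that $\sigma_i=(s_1+s_2)/2$. Since $1/r=(1+\lambda)/2$, the weighted arithmetic--geometric mean inequality gives
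\[
1+s_j=u_j(1+s_j)^{(1-\lambda)/2}(1-s_j)^{(1+\lambda)/2}\leq u_j(1-\lambda s_j).
\]
Thus $\psi_\lambda(s_j)\leq u_j(1-\lambda^2s_j^2)$. As $\psi_\lambda$ is quadratic with leading coefficient $\lambda$,
\[
D_i(u)\geq\frac{\lambda^2}2\big(u_1s_1^2+u_2s_2^2\big)+\frac\lambda4(s_1-s_2)^2 .
\]
At $\tau=1$, therefore, $D_i$ is positive except at $(0,0)$ and $(1,1)$, and its Hessian at $(1,1)$ is positive definite.

Now let $\tau$ be close to one. The Hessian is jointly continuous in $(\tau,u)$ near $u=(1,1)$. So $D_i$ is convex, and hence nonnegative, on a fixed ball around that point. Near the origin, $\psi_\lambda(\sigma_i)\leq2(1+\sigma_i)=O(u_1^r+u_2^r)$ uniformly in $\tau$. Since $r>1$, $D_i\geq0$ on a fixed neighborhood of the origin. For $\bar u\geq4$, we have $D_i\geq0$ because $\psi_\lambda\leq4$. On the closure of the remaining set, which is compact, $D_i$ is positive at $\tau=1$ and stays positive nearby by continuity. This proves the claim and determines $\varepsilon$.

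\textbf{Step 3: composition.} Decide the nine pairs by independent lotteries and apply the rule of Step 1. Paying each player his resulting expected share, given the $18$ battle outcomes, defines a feasible rule. Because the rule of Step 1 is neutral, \eqref{eq:agg} applies to either player. Let player $i$ deviate to $u\in\mathbb R_+^{18}$, measured in multiples of his baseline effort, and let $u^1,\ldots,u^9$ be its pairs of coordinates. Twice his expected prize is at most
\[
\frac19\sum_{j=1}^9\psi_\lambda\big(\sigma_i(u^j)\big)\leq\bar u .
\]
These are the two required inequalities.\qed

\begin{thebibliography}{99}
\small

\bibitem[Aghajan et~al.(2023)]{APM} Aghajan, A., K. Paarporn, and J.~R. Marden (2023). The defense of networked targets in General Lotto games. arXiv:2306.06485.

\bibitem[Albin et~al.(2019)]{ACFP} Albin, N., J. Clemens, N. Fernando, and P. Poggi-Corradini (2019). Blocking duality for $p$-modulus on networks and applications. \emph{Annali di Matematica Pura ed Applicata} 198, 973--999. Numbering as in arXiv:1612.00435.

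\bibitem[Alcalde and Dahm(2010)]{AD} Alcalde, J., and M. Dahm (2010). Rent seeking and rent dissipation: A neutrality result. \emph{Journal of Public Economics} 94, 1--7.

\bibitem[Baye et~al.(1994)]{BKV} Baye, M.~R., D. Kovenock, and C.~G. de Vries (1994). The solution to the Tullock rent-seeking game when $R>2$. \emph{Public Choice} 81, 363--380.

\bibitem[Brooks et~al.(1940)]{BSST} Brooks, R.~L., C.~A.~B. Smith, A.~H. Stone, and W.~T. Tutte (1940). The dissection of rectangles into squares. \emph{Duke Mathematical Journal} 7, 312--340.

\bibitem[Clark and Konrad(2007)]{CK} Clark, D.~J., and K.~A. Konrad (2007). Asymmetric conflict: Weakest link against best shot. \emph{Journal of Conflict Resolution} 51, 457--469.

\bibitem[Cornu\'ejols(2001)]{Cornuejols} Cornu\'ejols, G. (2001). \emph{Combinatorial Optimization: Packing and Covering}. SIAM.

\bibitem[Dehn(1903)]{Dehn} Dehn, M. (1903). \"Uber Zerlegung von Rechtecken in Rechtecke. \emph{Mathematische Annalen} 57, 314--332.

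\bibitem[Duffin(1962)]{Duffin} Duffin, R.~J. (1962). The extremal length of a network. \emph{Journal of Mathematical Analysis and Applications} 5, 200--215.

\bibitem[Epstein et~al.(2013)]{EMN} Epstein, G.~S., Y. Mealem, and S. Nitzan (2013). Lotteries vs.\ all-pay auctions in fair and biased contests. \emph{Economics \& Politics} 25, 48--60.

\bibitem[Ewerhart(2015)]{E15} Ewerhart, C. (2015). Mixed equilibria in Tullock contests. \emph{Economic Theory} 60, 59--71.

\bibitem[Ewerhart(2017)]{E17} Ewerhart, C. (2017). Revenue ranking of optimally biased contests: The case of two players. \emph{Economics Letters} 157, 167--170.

\bibitem[Fan, Kuang, and Lu(2026)]{FKL} Fan, S., Z. Kuang, and J. Lu (2026). Generalized multidimensional contests with asymmetric players: Equilibrium and optimal prize design. arXiv:2602.21564.

\bibitem[Hassidim et~al.(2011)]{HKMN} Hassidim, A., H. Kaplan, Y. Mansour, and N. Nisan (2011). Non-price equilibria in markets of discrete goods. \emph{Proceedings of the 12th ACM Conference on Electronic Commerce}.

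\bibitem[Kenyon(1996)]{Kenyon} Kenyon, R. (1996). Tiling a rectangle with the fewest squares. \emph{Journal of Combinatorial Theory, Series A} 76, 272--291. Numbering as in arXiv:math/9411215.

\bibitem[Klumpp and Polborn(2006)]{KP} Klumpp, T., and M.~K. Polborn (2006). Primaries and the New Hampshire effect. \emph{Journal of Public Economics} 90, 1073--1114.

\bibitem[Kovenock and Roberson(2015)]{KR15} Kovenock, D., and B. Roberson (2015). The optimal defense of network connectivity. CESifo Working Paper 5653.

\bibitem[Kovenock and Roberson(2018)]{KR18} Kovenock, D., and B. Roberson (2018). The optimal defense of networks of targets. \emph{Economic Inquiry} 56, 2195--2211.

\bibitem[Kuang and Lu(2026)]{KL} Kuang, Z., and J. Lu (2026). Equilibrium architecture in multi-battle contests with count-dependent prizes. arXiv:2609.02031.

\bibitem[Lehman(1979)]{Lehman} Lehman, A. (1979). On the width--length inequality. \emph{Mathematical Programming} 17, 403--417.

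\bibitem[Lov\'asz(2001)]{Lovasz} Lov\'asz, L. (2001). Energy of convex sets, shortest paths, and resistance. \emph{Journal of Combinatorial Theory, Series A} 94, 363--382.

\bibitem[Nti(1999)]{Nti} Nti, K.~O. (1999). Rent-seeking with asymmetric valuations. \emph{Public Choice} 98, 415--430.

\bibitem[Szentes and Rosenthal(2003)]{SR} Szentes, B., and R.~W. Rosenthal (2003). Three-object two-bidder simultaneous auctions: Chopsticks and tetrahedra. \emph{Games and Economic Behavior} 44, 114--133.

\bibitem[Wang(2010)]{Wang} Wang, Z. (2010). The optimal accuracy level in asymmetric contests. \emph{The B.E. Journal of Theoretical Economics} 10(1).

\end{thebibliography}

\end{document}
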